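\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Span}{span}

\title[The reconstruction transition for the GFF]{A short proof of the reconstruction transition for the Gaussian free field}
\author{Claude}
\date{Autonomous unpublished manuscript}

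\begin{document}

\begin{abstract}
Let $\phi$ be a discrete Gaussian free field (GFF) on a square of $\frac1n\Z^2$, with Dirichlet or free boundary conditions. Does $e^{iT\phi}$ determine the macroscopic observables of $\phi$? Garban and Sep\'ulveda proved that it does for small $T$, and that it does not for large $T$. We give a short, self-contained proof of their theorem.
\begin{itemize}
\item For small $T$, one contour estimate handles both boundary conditions.
\item For large $T$, we replace the Fr\"ohlich--Spencer expansion by an elementary inequality for Gaussian measures on subgroups of a Euclidean space. It lets us remove the integrality constraints by tossing independent coins.
\end{itemize}
The second argument also reproves the Fr\"ohlich--Spencer lower bound for the integer-valued GFF on a square at high temperature, uniformly over shifts of the fibres.
\end{abstract}

\maketitle

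\section{Introduction}

\subsection{Main result}
Let $\phi_n$ be the GFF on $\Lambda_n=[-1,1]^2\cap\frac1n\Z^2$ which vanishes on a set $\partial\Lambda_n$. In the \textbf{Dirichlet} case, $\partial\Lambda_n$ consists of the vertices on the sides of the square. In the \textbf{free} case it is a single root $x_0$, which may depend on $n$. Write $\langle g,f\rangle=\sum_{x}g(x)f(x)$. A \emph{test function} is a continuous $f:[-1,1]^2\to\R$, with $\int f=0$ in the free case.

An observer sees only $e^{iT\phi_n}$ and wants to estimate $n^{-2}\langle\phi_n,f\rangle$. The following statement contains Theorems 1.1 and 1.2 of Garban and Sep\'ulveda \cite{GS}.

\begin{theorem}\label{T.main}
There are $0<T^-_{rec}\le T^+_{rec}<\infty$ and $c>0$ such that the following holds for both boundary conditions.
\begin{enumerate}[(a)]
\item Let $T<T^-_{rec}$. Put $F_T(e^{iT\phi_n})=\E[\phi_n\mid e^{iT\phi_n}]$ and $\err_n=F_T(e^{iT\phi_n})-\phi_n$. For every test function $f$,
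\[
n^{-2}\langle\err_n,f\rangle\to0\qquad\text{in $L^2$, hence in probability.}
\]
Moreover $\E[\err_n(x)^2]\le1$ for all $n$ and $x\in\Lambda_n$. In the Dirichlet case,
\[
\bigl|\E[\err_n(x)\err_n(y)]\bigr|\le e^{-n|x-y|}\qquad\text{for all }x,y\in\Lambda_n.
\]
\item Let $T>T^+_{rec}$. For every non-zero test function $f$ there is $\delta>0$ such that, for all large $n$ and every measurable $F$,
\[
\P\Bigl[\,\bigl|n^{-2}\langle F(e^{iT\phi_n})-\phi_n,f\rangle\bigr|\ge\delta\Bigr]\ge\frac1{200}.
\]
Moreover, for all $n$, all $x\in\Lambda_n$ and every measurable $F$,
\[
\E\bigl[(F(e^{iT\phi_n})(x)-\phi_n(x))^2\bigr]\ge c\log\bigl(1+n\dist(x,\partial\Lambda_n)\bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Fluctuations for integer-valued fields}
Part (b) is the difficult one. As in \cite{GS}, it follows from a variance bound for the law of the field given its phases.

Let $\Lambda\subset\Z^2$ be a square, let $\partial\subset\Lambda$ be non-empty, and let $\ba\in\R^\Lambda$ vanish on $\partial$. The \textbf{shifted integer-valued GFF} at inverse temperature $\beta$ is the random function $\psi\in\ba+\Z^\Lambda$, vanishing on $\partial$, with weight $\exp(-\frac\beta2\sum_e\nabla\psi(e)^2)$. Below, $(-\Delta)^{-1}$ is the Green operator with zero values on $\partial$.

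\begin{theorem}\label{T.IV}
There are absolute constants $\beta_0,C>0$ such that, for all $0<\beta\le\beta_0$, all $\Lambda,\partial,\ba$ as above and all $f\in\R^\Lambda$,
\[
\Var\langle\psi,f\rangle\ \ge\ \frac{1-Ce^{-1/(32\beta)}}{\beta}\,\langle f,(-\Delta)^{-1}f\rangle .
\]
\end{theorem}

This contains \cite[Theorem 1.8]{GS} (arXiv numbering). It also implies the Laplace transform bound of Fr\"ohlich and Spencer \cite{FS}; see Remark \ref{R.Laplace}.

\subsection{Earlier proofs}
The proof of part (b) in \cite{GS} uses the multiscale expansion into Coulomb charges of \cite{FS}, which is presented in \cite{KP} and adapted to Dirichlet conditions in \cite{Wirth}. The shift $\ba$ is then handled by an exact identity for the mean. That last step can be avoided, because Regev and Stephens-Davidowitz showed that the covariance of a Gaussian on a lattice coset is smallest for the unshifted lattice \cite[Corollary 3.2]{RSD}. The unshifted model, however, carries the main difficulty.

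For the unshifted model, the account in \cite{DEG} describes two routes to delocalisation. One is the expansion of \cite{FS}, recently extended in \cite{OS,CDH}. The other starts from Lammers' argument \cite{Lam1}, which rests on non-coexistence in planar percolation. It reaches $\Z^2$ through \cite{AHPS}, and gives logarithmic bounds through the Russo--Seymour--Welsh theory of \cite{Lam2}. The finer question of the scaling limit is treated in \cite{BPR} at high temperature, and in the preprint \cite{OAI} throughout the rough phase.

We use none of these results. There is no expansion into charges, no complex translation, no correlation inequality and no crossing estimate. The analytic input is Poisson summation in one variable.

\subsection{Idea of the proof}
Let $h=2\pi/T$. Given its phases, the field is a Gaussian restricted to a coset of the group $\Gamma_0$ of $h\Z$-valued functions. For a closed group $\Gamma$ of functions, let $V(\Gamma)$ be the smallest variance of $\langle\cdot,f\rangle$ over the cosets of $\Gamma$. If $\Gamma$ contains a vector $v$ of small Dirichlet norm, we show that
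\begin{equation}\label{E.idea}
V(\Gamma)\ge(1-\eps)\,V(\Gamma+\R v)+\eps\,V(\Gamma\cap v^\perp),\qquad\eps=e^{-1/\|v\|^2}.
\end{equation}
We read this as a coin toss. On success, the direction $v$ becomes continuous. On failure, it is enough to keep the functions which are constant near the support of $v$.

We first toss a coin at each site, with $v=h\1_x$. This leaves a sparse set of constraints. An isolated group of these can be attacked again, with $v$ a logarithmic cut-off function. In two dimensions its norm tends to $0$ as the scale grows, so the coins become more and more reliable. Eventually no constraint is left. What remains is an ordinary GFF with a few short-circuited discs, and its variance is easy to bound.

We have not found \eqref{E.idea}, or this use of it, in the literature. Several other ingredients are borrowed.
\begin{itemize}
\item From \cite{GS} we take the estimator, the two conditionally independent copies, the idea of an annealed Peierls bound, and the passage from Theorem \ref{T.IV} to part (b).
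\item The exchange of two copies along a contour is a form of cluster swapping \cite{She}.
\item Smoothing a lattice by Poisson summation is standard \cite{MR}. Comparisons with subgroups appear in \cite{RSD,AHPS}, and randomly short-circuited edges in \cite{DEG}.
\item Superlinear separation of scales, and deformations which are flat on smaller clusters, go back to \cite{FS}. Our sparse sets are a variant of the islands of G\'acs \cite{Gacs} and of Durand, Romashchenko and Shen \cite{DRS}.
\end{itemize}

\section{Preliminaries}

\subsection{The Gaussian free field}
From now on the mesh is $1$. Thus $\Lambda_n$ becomes $\Lambda=\{-n,\dots,n\}^2$, and a test function becomes $f(\cdot/n)$. The letters $C,c$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

Fix an orientation of each edge. Let $H$ be the space of real functions on $\Lambda$ which vanish on $\partial$, with
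\[
\langle g,g'\rangle_\nabla=\sum_e\nabla g(e)\nabla g'(e),\qquad\|g\|^2=\langle g,g\rangle_\nabla .
\]
Orthogonality always refers to this product. The GFF $\phi$ is the standard Gaussian vector of $H$. For $f\in\R^\Lambda$, let $\ell(g)=\langle g,f\rangle$, and define $u\in H$ by $\ell=\langle u,\cdot\rangle_\nabla$. Then
\begin{equation}\label{E.variational}
\Var\ell(\phi)=\langle f,(-\Delta)^{-1}f\rangle=\|u\|^2=\sup_{g\in H\setminus\{0\}}\frac{\langle g,f\rangle^2}{\|g\|^2}.
\end{equation}

\subsection{Gaussian measures on cosets}
Let $\Gamma$ be a closed subgroup of $H$ and let $a\in H$. Denote by $\mu_{a+\Gamma}$ the probability measure on $a+\Gamma$ whose density with respect to Haar measure is proportional to $e^{-\|g\|^2/2}$. For a fixed $f$, set
\[
V(\Gamma)=\inf_{a\in H}\Var_{\mu_{a+\Gamma}}(\ell).
\]
If $\Gamma'\subset\Gamma$ is a closed subgroup, the Haar measure of $\Gamma$ is an integral of Haar measures on the cosets of $\Gamma'$. So, given its coset modulo $\Gamma'$, a sample $g$ of $\mu_{a+\Gamma}$ has law $\mu_{g+\Gamma'}$. A variance is at least the mean of the conditional variances, whence
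\begin{equation}\label{E.mono}
V(\Gamma')\le V(\Gamma).
\end{equation}
For a linear subspace $W$, the measure $\mu_{a+W}$ is a translate of the standard Gaussian measure of $W$. Therefore
\begin{equation}\label{E.subspace}
V(W)=\|u\|^2-\dist(u,W)^2 .
\end{equation}

\subsection{Link with the reconstruction problem}
Let $h=2\pi/T$, and let $\Gamma_0$ be the group of $h\Z$-valued elements of $H$. Knowing $e^{iT\phi}$ amounts to knowing the coset $\phi+\Gamma_0$, so the conditional law of $\phi$ is $\mu_{\phi+\Gamma_0}$. This is the law of $h\psi$, for a shifted integer-valued GFF $\psi$ with $\beta=h^2$.

Let $\phi'$ be a second sample of this conditional law, conditionally independent of $\phi$. Then $\phi'$ is also a GFF, and
\[
m=(\phi-\phi')/h
\]
is integer-valued. With $\err=\E[\phi\mid e^{iT\phi}]-\phi$, we have
\begin{equation}\label{E.replica}
\E[\err(x)\err(y)]=\frac{h^2}2\,\E[m(x)m(y)].
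\end{equation}

\section{Localisation regime}

In this section $h$ is large, and we prove Theorem \ref{T.main}(a).

\subsection{Different contours are uncorrelated}
Call two edges adjacent if they are sides of the same unit square. The \textbf{contours} are the connected components of $\{e:\nabla m(e)\ne0\}$.

Let $K$ be a contour. On the four sides of any unit square, $\1_K\nabla m$ either vanishes or equals $\nabla m$. So it has no circulation, and it is the gradient of an integer-valued function $m_K$. Since $\partial$ is connected and $m$ vanishes on it, we can take $m_K\in H$. Put $m_K=0$ if the connected edge set $K$ is not a contour. Then $m=\sum_Km_K$.

The map $(\phi,\phi')\mapsto(\phi-hm_K,\phi'+hm_K)$ exchanges the two gradients on $K$. It is an involution which preserves the phases, the contours and $\|\phi\|^2+\|\phi'\|^2$. It therefore preserves the law of the pair. It changes the sign of $m_K$ and fixes every other $m_{K'}$, so
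\begin{equation}\label{E.orth}
\E[m(x)m(y)]=\sum_K\E[m_K(x)m_K(y)].
\end{equation}

\subsection{Long contours are unlikely}
Let $K$ be a connected set of $k$ edges. Let $Q_K$ be the smallest rectangle of vertices containing $K$ if $k<2n$, and let $Q_K=\Lambda$ otherwise. Its sides have length at most $k$.

When $k<2n$, the set $\Lambda\setminus Q_K$ is a union of full rows and full columns, with at least one of each. It is thus connected, and it meets the sides of $\Lambda$. Consequently,
\begin{equation}\label{E.support}
\begin{gathered}
m_K\text{ is constant outside }Q_K,\text{ and this constant is }0\\
\text{unless the boundary condition is free and }x_0\in Q_K.
\end{gathered}
\end{equation}

\begin{lemma}\label{L.Peierls}
If $h$ is larger than an absolute constant, then for all $x\in\Lambda$ and $k\ge1$,
\[
\sum_{K:\ |K|=k,\ x\in Q_K}\E\|m_K\|_\infty^2\le e^{-h^2k/20}.
\]
\end{lemma}

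\begin{proof}
Fix $K$ with $k$ edges. Let $S$, $S'$ and $N$ be the sums over $K$ of $|\nabla\phi|$, $|\nabla\phi'|$ and $|\nabla m|$. For any signs $s_e$, the form $g\mapsto\sum_{e\in K}s_e\nabla g(e)$ has norm at most $\sqrt k$. Its value at $\phi$ is thus a centred Gaussian of variance at most $k$. Summing over the signs gives $\E e^{hS/2}\le2^ke^{h^2k/8}$. Since $hN\le S+S'$,
\[
\E e^{h^2N/4}\le\tfrac12\,\E\bigl[e^{hS/2}+e^{hS'/2}\bigr]\le2^ke^{h^2k/8}.
\]
If $K$ is a contour, then $N\ge k$ and $\|m_K\|_\infty\le N$. For $h\ge4$ this gives
\[
\|m_K\|_\infty^2\le e^{h^2N/16}\le e^{h^2N/4}e^{-3h^2k/16}.
\]
Hence $\E\|m_K\|^2_\infty\le2^ke^{-h^2k/16}$. Each edge has at most six neighbours, and each $K$ in the sum comes within distance $2k$ of $x$. So the sum has at most $C^k$ terms.
\end{proof}

\subsection{Proof of Theorem \ref{T.main}(a)}
We combine \eqref{E.replica}, \eqref{E.orth}, \eqref{E.support} and Lemma \ref{L.Peierls}. Since $m_K(x)\neq0$ requires $x\in Q_K$ or, in the free case, $x_0\in Q_K$,
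\[
\E[\err(x)^2]\le h^2\sum_{k\ge1}e^{-h^2k/20}\le1
\]
for large $h$. In the Dirichlet case, $m_K(x)m_K(y)\ne0$ requires $x,y\in Q_K$. So, for large $h$,
\[
\bigl|\E[\err(x)\err(y)]\bigr|\le\frac{h^2}2\sum_{k\ge\max(1,|x-y|_\infty)}e^{-h^2k/20}\le e^{-|x-y|}.
\]
Finally, subtracting from $m_K$ its value outside $Q_K$ gives
\[
|\langle m_K,f\rangle|\le\|m_K\|_\infty\Bigl(2(|K|+1)^2\|f\|_\infty+\1_{x_0\in Q_K}|\langle1,f\rangle|\Bigr),
\]
where the last term is present only in the free case. Square this and sum over $K$, applying the lemma at every $x\in\Lambda$ for the first term and at $x_0$ for the second. We get
\[
\E\langle\err,f\rangle^2\le C\bigl(n^2\|f\|_\infty^2+\langle1,f\rangle^2\bigr),
\]
again with the last term only in the free case. In that case $\int f=0$, so the Riemann sum $\langle1,f\rangle$ is $o(n^2)$. The right-hand side is therefore $o(n^4)$. \qed

\section{Delocalisation regime}

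In this section $h$ is small. Until Section \ref{S.nonrec}, $\Lambda$ is any square and $\partial$ is any non-empty subset of it. By \eqref{E.variational}, Theorem \ref{T.IV} is the inequality
\begin{equation}\label{E.goal}
V(\Gamma_0)\ge\bigl(1-Ce^{-1/(32h^2)}\bigr)\|u\|^2 .
\end{equation}

\subsection{A short vector can be made continuous}

\begin{lemma}\label{L.coin}
Let $\Gamma\subset H$ be a closed subgroup and let $v\in\Gamma$ with $0<\|v\|\le1$. If $e^{-1/\|v\|^2}\le\eps\le1$, then
\[
V(\Gamma)\ge(1-\eps)\,V(\Gamma+\R v)+\eps\,V(\Gamma\cap v^\perp).
\]
\end{lemma}

\begin{proof}
The group $\Gamma+\R v=\Gamma+[0,1]v$ is closed. Put $\delta=\|v\|$, $w=v/\delta$ and $\eta=\frac13e^{-1/\delta^2}$.

\emph{Step 1: one dimension.} Let $\gamma$ be the standard normal density, and set
\[
M_j(\theta)=\delta\sum_{s\in\theta+\delta\Z}s^j\gamma(s),\qquad j=0,1,2.
\]
The Fourier transform of $s^j\gamma(s)$ has modulus at most $e^{-t^2/4}$ at frequencies $|t|\ge2\pi$. By Poisson summation, $|M_0-1|$, $|M_1|$ and $|M_2-1|$ are all at most $2\sum_{k\ge1}e^{-\pi^2k^2/\delta^2}\le\eta$. Hence
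\[
\kappa(\theta):=M_0(\theta)-1+2\eta\in[\eta,3\eta].
\]
With $b=M_1/\kappa$, we have for all real $p,q$
\begin{equation}\label{E.1d}
\delta\sum_{s\in\theta+\delta\Z}(p+qs)^2\gamma(s)\ge(1-2\eta)(p^2+q^2)+\kappa(\theta)\bigl(p+q\,b(\theta)\bigr)^2 .
\end{equation}
Indeed, the difference of the two sides is $q^2(M_2-1+2\eta-M_1^2/\kappa)\ge0$.

\emph{Step 2: integration.} Fix $a\in H$. Write $g=g^\perp+\theta w$ with $g^\perp\perp w$. The set $D=\{g\in a+\Gamma:0\le\theta<\delta\}$ is a fundamental domain for translations by $\Z v$. Let $\nu$ be the probability measure on $D$ whose density with respect to Haar measure is proportional to $e^{-\|g^\perp\|^2/2}$. It is related to the three groups of the statement as follows.
\begin{enumerate}[(i)]
\item Since $a+\Gamma$ is the disjoint union of the sets $D+kv$, for every $\Phi\ge0$,
\[
\int\Phi\,d\mu_{a+\Gamma}=\frac1Z\int\delta\sum_{s\in\theta+\delta\Z}\Phi(g^\perp+sw)\gamma(s)\,\nu(dg),\qquad Z=\int M_0\,d\nu .
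\]
\item If $g\sim\nu$ and $S$ is an independent standard normal variable, then $g^\perp+Sw$ has law $\mu_{a+\Gamma+\R v}$. Indeed, integrating over the lines $g+\R v$, and then over $g\in D$, gives a Haar measure on $a+\Gamma+\R v$.
\item The set $D$ is a union of cosets of $\Gamma\cap v^\perp$, and $\theta$ is constant on each. Given its coset, $g\sim\nu$ has law $\mu_{g+(\Gamma\cap v^\perp)}$.
\end{enumerate}

Let $\bar\ell$ be the mean of $\ell$ under $\mu_{a+\Gamma}$. Apply (i) to $\Phi=(\ell-\bar\ell)^2$, and then \eqref{E.1d} with $p=\ell(g^\perp)-\bar\ell$ and $q=\ell(w)$. By (ii), the $\nu$-mean of $p^2+q^2$ is at least $V(\Gamma+\R v)$. The quantity $p+qb(\theta)$ is $\ell(g)$ plus a function of $\theta$. By (iii), its mean square on each coset is at least $V(\Gamma\cap v^\perp)$. With $\bar\kappa=\int\kappa\,d\nu$, we obtain
\[
\Var_{\mu_{a+\Gamma}}(\ell)\ge\frac{1-2\eta}{Z}\,V(\Gamma+\R v)+\frac{\bar\kappa}{Z}\,V(\Gamma\cap v^\perp).
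\]
Since $Z=1-2\eta+\bar\kappa$, this is a convex combination, and $\bar\kappa/Z\le3\eta\le\eps$. By \eqref{E.mono}, raising the second weight to $\eps$ can only decrease it. Now take the infimum over $a$.
\end{proof}

\begin{corollary}\label{C.coins}
Let $(v_x)_{x\in J}$ be a finite family of vectors of $\Gamma$, each satisfying the assumptions of Lemma \ref{L.coin} with the same $\eps$. Let $\xi\subset J$ contain each index independently with probability $\eps$. Put
\[
L=\{v_x:x\in\xi\}^\perp,\qquad\Gamma[\xi]=(\Gamma\cap L)+\Span\{v_x:v_x\in L\}.
\]
Then $V(\Gamma)\ge\E\,V(\Gamma[\xi])$.
\end{corollary}

\begin{proof}
Start from $\Gamma$ and go through the indices in a fixed order. If $v_x$ is not in the current group, do nothing. Otherwise, intersect the group with $v_x^\perp$ if $x\in\xi$, and add $\R v_x$ to it if $x\notin\xi$. By Lemma \ref{L.coin}, the expectation of $V$ never increases.

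No step removes an element of $L$. In particular, if $v_x\in L$, then $v_x$ is still present when its turn comes. As $x\notin\xi$, the line $\R v_x$ is then added, and it stays. So the final group contains $\Gamma[\xi]$, and \eqref{E.mono} concludes.
\end{proof}

\subsection{The surviving constraints are sparse}
Write $B(x,r)$ for the closed Euclidean disc. For $k\ge1$, define the scales
\[
r_1=e^{1/(32h^2)},\qquad r_{k+1}=r_k^{3/2},\qquad\rho_k=r_k^{5/4},\qquad R_k=r_{k+1}/4 .
\]
We take $h$ small enough that $r_1\ge10^8$. Then
\begin{equation}\label{E.scales}
\rho_k\ge100\,r_k,\qquad R_k\ge25\rho_k,\qquad\sum_{j<k}2\rho_j\le r_k,\qquad\sum_{k\ge1}\frac{\rho_k}{R_k}\le\frac1{20}.
\end{equation}

Let $\xi_0,\xi_1,\dots$ be independent random subsets of $\Lambda$, where $\xi_k$ contains each site independently with probability $r_{k+1}^{-8}$. These are the failed tosses. Set $A_1=\xi_0$. Call $x\in A_k$ \textbf{crowded} if some $y\in A_k$ satisfies $r_k<|x-y|\le R_k$, and set
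\[
A_{k+1}=\{x\in A_k:\ x\text{ is crowded or }x\in\xi_k\}.
\]

\begin{lemma}\label{L.sparse}
For all $x\in\Lambda$ and $k\ge1$, we have $\P[x\in A_k]\le r_k^{-8}$.
\end{lemma}

\begin{proof}
The event $\{x\in A_k\}$ depends only on $\xi_0,\dots,\xi_{k-1}$ inside $B(x,r_k/2)$. This follows by induction from $R_k+r_k/2\le r_{k+1}/2$. Hence two such events are independent when $|x-y|>r_k$. The bound holds for $k=1$, and if it holds for $k$, then
\[
\P[x\in A_{k+1}]\le r_k^{-8}r_{k+1}^{-8}+r_{k+1}^2r_k^{-16}=r_k^{-20}+r_k^{-13}\le r_{k+1}^{-8}.\qedhere
\]
\end{proof}

Choose, as a function of $A_k$, a maximal set $I_k$ of non-crowded points of $A_k$ with mutual distances larger than $r_k$. It has two properties.
\begin{itemize}
\item[(I1)] If $x\in I_k$ and $y\in A_k$, then $|x-y|\le r_k$ or $|x-y|>R_k$. In particular, distinct points of $I_k$ are more than $R_k$ apart.
\item[(I2)] Each $y\in A_k$ is within distance $r_k$ of $A_{k+1}$ or of $I_k\setminus\xi_k$.
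\end{itemize}
For (I2), a crowded point belongs to $A_{k+1}$. Any other point is within $r_k$ of $I_k$, and $I_k\cap\xi_k\subset A_{k+1}$.

\subsection{Short circuits do not spoil the cut-off functions}
At stage $k$ we will short-circuit the discs $B(x,\rho_k)$, $x\in I_k$. Later cut-off functions must be constant on these discs. We arrange this with a change of coordinates.

Define $\pi_k:\R^2\to\R^2$ as follows. On each of the disjoint discs $B(x,R_k/2)$, $x\in I_k$, it is the radial map centred at $x$ which sends the radius $t$ to
\[
\frac{(t-2\rho_k)_+}{1-4\rho_k/R_k}.
\]
Elsewhere it is the identity. This map collapses each $B(x,2\rho_k)$ to its centre and identifies no other points. It moves points by at most $2\rho_k$, and it is Lipschitz with constant $(1-4\rho_k/R_k)^{-1}$.

Let $\Pi_1$ be the identity and $\Pi_{k+1}=\pi_k\circ\Pi_k$. By \eqref{E.scales},
\begin{equation}\label{E.Pi}
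\Pi_k\text{ is $2$-Lipschitz and moves points by at most }r_k.
\end{equation}
Consider the decreasing sequence of linear spaces
\[
W_k=\{g\in H:\ g(y)=g(z)\text{ whenever }\Pi_k(y)=\Pi_k(z)\}.
\]
For $x\in I_k$, the map $\Pi_k$ sends $B(x,\rho_k)$ into $B(x,2\rho_k)$. Therefore
\begin{equation}\label{E.flat}
\text{every }g\in W_{k+1}\text{ is constant on }B(x,\rho_k),\text{ for each }x\in I_k.
\end{equation}
Here and below, a statement about a lattice function on a disc refers to the vertices of $\Lambda$ in that disc.

Let $\omega(t)$ equal $1$ for $t\le3r_k$, equal $0$ for $t\ge\rho_k/2$, and be affine in $\log t$ in between. For $x\in I_k$, define
\[
\chi_x(z)=\omega\bigl(|\Pi_k(z)-x|\bigr),\qquad z\in\Lambda .
\]

\begin{lemma}\label{L.bump}
The function $\chi_x$ equals $1$ on $B(x,2r_k)$ and $0$ outside $B(x,\rho_k-1)$. Moreover $\|\chi_x\|^2\le C_0/\log r_k$, for an absolute constant $C_0$.
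\end{lemma}

\begin{proof}
The first sentence follows from \eqref{E.Pi}. Since $\log(\rho_k/6r_k)\ge\frac18\log r_k$, we have $|\omega'(t)|\le8/(t\log r_k)$. Let $e=zz'$ be an edge with $\nabla\chi_x(e)\ne0$, so that $r_k\le|z-x|\le\rho_k$. By \eqref{E.Pi}, the two arguments of $\omega$ differ by at most $2$, and any $t\ge3r_k$ between them satisfies $|z-x|\le t+r_k+2\le2t$. Hence
\[
|\nabla\chi_x(e)|\le\frac{32}{|z-x|\log r_k}.
\]
It remains to use $\sum_{z\in\Z^2,\,1\le|z|\le\rho_k}|z|^{-2}\le C\log r_k$.
\end{proof}

\subsection{Removing the constraints}
For $k\ge1$, define the closed group
\[
\Gamma_k=\{g\in W_k:\ \text{for each }y\in A_k,\ g\text{ is a constant in }h\Z\text{ on }B(y,r_k)\}.
\]
It is determined by $\xi_0,\dots,\xi_{k-1}$, as are $A_k$, $I_k$ and $\Pi_k$.

\begin{proposition}\label{P.step}
If moreover $12C_0h^2\le1$, then $\E\,V(\Gamma_k)\ge\E\,V(\Gamma_{k+1})$ for all $k\ge0$.
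\end{proposition}

\begin{proof}
Condition on $\xi_0,\dots,\xi_{k-1}$. We choose non-zero vectors $v_x\in\Gamma_k$, $x\in J$, with $\|v_x\|^2\le1/(8\log r_{k+1})$. Corollary \ref{C.coins} then applies with $\eps=r_{k+1}^{-8}$ and $\xi=\xi_k\cap J$. By \eqref{E.mono}, it suffices to check that $\Gamma_{k+1}\subset\Gamma_k[\xi]$.

\emph{The case $k=0$.} Take $J=\Lambda\setminus\partial$ and $v_x=h\1_x$, so that $\|v_x\|^2\le4h^2=1/(8\log r_1)$. Let $g\in\Gamma_1$, and let $U$ consist of $\xi_0$ and its neighbours. The function $g\1_U$ belongs to $\Gamma_0$. It is constant on each $B(x,1)$ with $x\in\xi$, so it lies in $L$. The function $g-g\1_U$ is a linear combination of the $v_y$ with $y\notin U$, and these also lie in $L$. Thus $g\in\Gamma_0[\xi]$.

\emph{The case $k\ge1$.} Take
\[
J=\{x\in I_k:B(x,\rho_k)\cap\partial=\emptyset\},\qquad v_x=h\chi_x\in W_k .
\]
By Lemma \ref{L.bump}, $\|v_x\|^2\le1/(12\log r_k)=1/(8\log r_{k+1})$. By the same lemma and (I1), the $v_x$ are pairwise orthogonal, and for $y\in A_k$,
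\begin{equation}\label{E.01}
\text{on }B(y,r_k),\qquad\chi_x\equiv1\ \text{ if }|x-y|\le r_k,\qquad\chi_x\equiv0\ \text{ otherwise.}
\end{equation}
In particular $v_x\in\Gamma_k$. Let $g\in\Gamma_{k+1}$, and put
\[
g'=g-\sum_{x\in J\setminus\xi}g(x)\chi_x\in W_k .
\]
By \eqref{E.flat}, $g$ is orthogonal to every $v_x$. So $g'$ lies in $L$, as does each subtracted $\chi_x$. It remains to show that $g'\in\Gamma_k$. Fix $y\in A_k$.
\begin{itemize}
\item Suppose that $|x-y|\le r_k$ for some $x\in I_k\setminus\xi_k$, which is then unique. By \eqref{E.flat}, $g\equiv g(x)$ on $B(y,r_k)$. If $x\in J$, this value is subtracted. If $x\notin J$, it is already $0$, because $B(x,\rho_k)$ meets $\partial$. In both cases \eqref{E.01} gives $g'\equiv0$ on $B(y,r_k)$.
\item Otherwise \eqref{E.01} gives $g'=g$ on $B(y,r_k)$. By (I2), this disc is contained in $B(y',r_{k+1})$ for some $y'\in A_{k+1}$, where $g$ is a constant in $h\Z$.\qedhere
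\end{itemize}
\end{proof}

\subsection{Proof of Theorem \ref{T.IV}}
Fix $N\ge1$. If $A_N$ is empty, then $\Gamma_N=W_N$. So Proposition \ref{P.step}, \eqref{E.subspace} and Lemma \ref{L.sparse} give
\begin{equation}\label{E.last}
V(\Gamma_0)\ge\E\,V(\Gamma_N)\ge\|u\|^2-\E\dist(u,W_N)^2-|\Lambda|\,r_N^{-8}\|u\|^2 .
\end{equation}

To bound the distance, group the vertices of $\Lambda$ into classes according to their image under $\Pi_N$. Choose a representative in each class, taking it in $\partial$ whenever possible. Let $z^*$ be the representative of $z$. Then $\tilde u(z)=u(z^*)$ defines an element of $W_N$.

Suppose that $z\ne z^*$, and let $k$ be the first index with $\Pi_{k+1}(z)=\Pi_{k+1}(z^*)$. The points $\Pi_k(z)$ and $\Pi_k(z^*)$ lie in the same disc $B(x,2\rho_k)$, with $x\in I_k\subset A_k$. By \eqref{E.Pi}, both $z$ and $z^*$ belong to the rectangle
\[
Q(x,k)=\Lambda\cap\bigl(x+[-3\rho_k,3\rho_k]^2\bigr).
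\]
Joining them inside it by a path of length at most $12\rho_k$ gives
\[
(u(z)-\tilde u(z))^2\le12\rho_k\sum_{e\subset Q(x,k)}\nabla u(e)^2 .
\]
The rectangle has at most $C\rho_k^2$ vertices, and $\|g\|^2\le8\sum_zg(z)^2$ for every $g$. Hence
\[
\|u-\tilde u\|^2\le C\sum_{k\ge1}\rho_k^3\sum_{x\in A_k}\ \sum_{e\subset Q(x,k)}\nabla u(e)^2 .
\]
Each edge lies in $Q(x,k)$ for at most $C\rho_k^2$ sites $x$. By Lemma \ref{L.sparse},
\[
\E\|u-\tilde u\|^2\le C\|u\|^2\sum_{k\ge1}\rho_k^5r_k^{-8}=C\|u\|^2\sum_{k\ge1}r_k^{-7/4}\le\frac{C}{r_1}\|u\|^2 .
\]
Insert this in \eqref{E.last} and let $N\to\infty$ to obtain \eqref{E.goal}. \qed

\begin{remark}\label{R.Laplace}
Tilting $\mu_{a+\Gamma_0}$ by $e^{t\ell}$ gives a translate of $\mu_{a-tu+\Gamma_0}$. So the logarithm of the Laplace transform of $\ell$ has second derivative at least $V(\Gamma_0)$ everywhere. Under the assumptions of Theorem \ref{T.IV}, it follows that
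\[
\E\,e^{\langle\psi-\E\psi,f\rangle}\ge\exp\Bigl(\frac{1-Ce^{-1/(32\beta)}}{2\beta}\langle f,(-\Delta)^{-1}f\rangle\Bigr).
\]
For $\ba=0$ the mean vanishes, and this is the Fr\"ohlich--Spencer bound.
\end{remark}

\subsection{Non-recovery phase: proof of Theorem \ref{T.main}(b)}\label{S.nonrec}
Choose $T^+_{rec}$ so large that \eqref{E.goal} gives, for all $T>T^+_{rec}$ and all $f\in\R^\Lambda$,
\begin{equation}\label{E.cond}
\Var\bigl[\langle\phi,f\rangle\mid e^{iT\phi}\bigr]\ge\tfrac12\sigma^2\quad\text{a.s.},\qquad\text{where }\sigma^2=\Var\langle\phi,f\rangle .
\end{equation}

\emph{The value at a point.} Take $f=\1_x$, with $d=\dist(x,\partial)\ge1$; the case $x\in\partial$ is trivial. The function
\[
g(z)=\Bigl(1-\frac{\log(1+|z-x|)}{\log(1+d)}\Bigr)_+
\]
belongs to $H$ and satisfies $g(x)=1$ and $\|g\|^2\le C/\log(1+d)$. By \eqref{E.variational}, $\sigma^2\ge c\log(1+d)$. The mean square error of any estimator is at least the mean conditional variance, so \eqref{E.cond} proves the second claim.

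\emph{Macroscopic observables.} Let $f$ be a non-zero test function. Choose a smooth $g$ with compact support in $(-1,1)^2$ and $\int fg\ne0$. Use $g(\cdot/n)$ in \eqref{E.variational}, after subtracting its value at the root in the free case. Its Dirichlet norm is bounded in $n$. Its pairing with $f(\cdot/n)$ is $n^2(\int fg+o(1))$, where in the free case we use $\int f=0$. So there is $\delta>0$ such that $\sigma\ge4\delta n^2$ for all large $n$.

Let $Y=\langle\phi-\phi',f\rangle$. By \eqref{E.cond}, $\E Y^2\ge\sigma^2$. Since $\phi$ and $\phi'$ are both GFFs, $\E Y^4\le48\sigma^4$. The Paley--Zygmund inequality gives
\[
\P\bigl[|Y|\ge\sigma/2\bigr]\ge\frac{(3/4)^2}{48}\ge\frac1{100}.
\]
Any estimator $F$ takes the same value on $e^{iT\phi}$ and on $e^{iT\phi'}$. On the event above, it therefore misses $\langle\phi,f\rangle$ or $\langle\phi',f\rangle$ by at least $\sigma/4\ge\delta n^2$. The two errors have the same law, so each is that large with probability at least $1/200$. \qed

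\end{document}
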